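# A Matrix Learning Curve Determines the Limits of Active Multi-Task Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active multi-task representation learning splits a sampling budget among source tasks according to their relevance to a target task. We determine how far such methods can be improved for linear representations under an arbitrary common input covariance. Let $\psi$ be the learning curve of a single task, $w$ the target head, and $A$ the information matrix of the sampled heads. Up to universal constants, the minimax risk over all adaptive algorithms is the smallest attainable value of $w^\top\psi(A)w$. When learning curves decay as $t^{-\gamma}$ with $\gamma<1$, neither the $\ell_2$ nor the $\ell_1$ relevance rule is optimal. On $M$ orthonormal sources they lose factors $M^{\gamma}$ and $M^{(1-\gamma)/2}$ in the worst case. On three correlated sources, both can be arbitrarily worse than uniform sampling. We also give an algorithm that attains the optimal rate without knowing the heads. It uses a pilot sample, and for a budget $N$ we show that the critical pilot size is $N^{(1+\gamma)/2}$.

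## 1 Introduction

Pretraining on source tasks lets a learner solve a target task from few examples, provided the tasks share a representation. When source data are costly, the learner must also decide where to spend its budget. Chen, Du and Jamieson (2022) posed this decision as an active learning problem. They express the target head as the minimum-$\ell_2$-norm combination $\nu^*$ of the source heads, and sample task $m$ in proportion to $\nu^*(m)^2$. Wang et al. (2023) improved the guarantee by sampling in proportion to the absolute values of the minimum-$\ell_1$-norm combination.

Both analyses pay for all $d$ input coordinates. The known-relevance theorem of Chen et al. allows any common covariance, but its bound makes no use of the spectrum. When the spectrum decays, as it does for kernel features, a learner resolves only the leading directions, and it can use different sources at different resolutions. For example, a slightly wrong copy of the target is a poor source for the leading directions, where its bias dominates. It is an excellent source for the trailing directions, where noise dominates. One relevance score per task cannot express this.

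We answer two questions.

1. For a given covariance and given heads, what is the smallest target risk that any adaptive sampling algorithm can guarantee?
2. How much exploration does it take to reach that risk when the heads are unknown?

### 1.1 Our contributions

- In Section 3 we prove that the minimax risk lies between $1/128$ and $16$ times $\min_A w^\top\psi(A)w$. This holds for every spectrum, every collection of heads and every budget. The lower bound covers fully adaptive algorithms that are told all the heads.
- For power-law spectra, the optimal mixture solves a fractional design problem, $\min_p w^\top A(p)^{-\gamma}w$. We use it to measure the loss of the $\ell_2$ and $\ell_1$ rules. We also show that a task of relevance exactly zero can be indispensable.
- In Section 4 we attain this rate with unknown heads, using a group Lasso across resolutions. A pilot of $\omega(N^{(1+\gamma)/2})$ samples per task suffices. With $o(N^{(1+\gamma)/2})$, every two-stage algorithm can lose the whole factor $M$ that active sampling offers, even if it knows $\nu^*$.

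### 1.2 Related work

Du et al. (2021) and Tripuraneni et al. (2021) analyze passive representation learning. Cai, Chakraborty and Kpotufe (2026) give sharp passive rates for subspace estimation under well-conditioned designs. For active sampling, Wang et al. (2023) reach risk $\varepsilon^2$ with $\widetilde O(K(d+M)\|\nu\|_1^2\varepsilon^{-2})$ source samples, after a pilot whose size does not depend on $\varepsilon$. Their lower bounds concern particular sampling strategies, and their covariances are well conditioned. Chen et al. (2023) treat continuous task spaces with isotropic inputs. We know of no earlier characterization for general spectra, nor of a matching lower bound against all adaptive algorithms in that setting.

Our main theorem joins two classical subjects. For one task, it reduces to the order of the minimax risk over an ellipsoid (Pinsker, 1980; Donoho, Liu and MacGibbon, 1990). For a flat spectrum and a large budget, it reduces to the design problem of Elfving (1952). Matsuda (2022) extends Pinsker's theorem to vector-valued sequences, with a trace-type constraint and no choice of samples.

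Rolf et al. (2021) and Medvedev et al. (2025) optimize data mixtures under postulated power-law learning curves. The allocation exponent in our orthonormal example already appears in their work. Here the dependence of the risk on the mixture is derived, including the transfer between correlated tasks.

We borrow three further ideas. Assouad's method was applied to adaptive sampling by Arias-Castro, Candès and Davenport (2013). The link between Bayesian design and the group Lasso is due to Sagnol and Pauwels (2019). Signal energy can be measured from far fewer samples than the signal itself, as in Ingster, Tsybakov and Verzelen (2010) and Kong and Valiant (2018).

## 2 Preliminaries

**Problem setup.** Tasks $1,\dots,M$ are sources and task $M+1$ is the target. A sample from task $m$ is
$$x\sim\mathcal N(0,\Sigma),\qquad y=\langle x,Bw_m\rangle+z,\qquad z\sim\mathcal N(0,1),$$
with $z$ independent of $x$. The representation $B\in\mathbb R^{d\times K}$ is unknown and has orthonormal columns. The covariance is known, so we take it to be diagonal, with entries $1\ge\lambda_1\ge\lambda_2\ge\dots>0$. We allow $2K\le d\le\infty$. If $d=\infty$ we require $\lambda_j\to0$, and otherwise we put $\lambda_j=0$ for $j>d$.

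The learner receives $n_T$ target samples. It then draws at most $N$ source samples, choosing each task from everything seen so far.

**Notations.** Write $w=w_{M+1}$, $W=[w_1,\dots,w_M]$, and let $\nu^*$ be the minimum-norm solution of $W\nu=w$. In whitened coordinates, put
$$g=\Sigma^{-1/2}x,\qquad f_m=\Sigma^{1/2}Bw_m,\qquad f=f_{M+1},\qquad \Theta=[f_1,\dots,f_M].$$
The predictor $\langle\hat f,g\rangle$ has excess risk $\mathrm{ER}=\|\hat f-f\|^2$. For a probability vector $p$ on the sources, let $A(p)=\sum_m p_mw_mw_m^\top$. A scalar function acts on a symmetric matrix through its eigenvalues. The letter $C$ denotes universal constants.

We group the coordinates into *resolutions*
$$J_i=\{j:2^{-i-1}<\lambda_j\le2^{-i}\},\qquad d_i=|J_i|,\qquad t_i=2^id_i,\qquad i\ge0.$$
Empty resolutions are omitted from all sums. For a matrix such as $\Theta$, we write $\Theta_i$ for its rows in $J_i$.

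**Other data assumptions.** We assume that $W$ has rank $K$, that $w\ne0$, and that $\|w_m\|\le1$ for all $m\le M+1$. The last condition says that the noise is at least as large as the signal. It corresponds to the convention $\sigma=\Omega(1)$ of Chen et al. (2022).

## 3 The Matrix Learning Curve and Optimal Sampling with Known Heads

In this section the learner knows $W$ and $w$, and hence every relevance vector. Let $\mathcal R(N,n_T)=\inf\sup_B\mathbb E\,\mathrm{ER}$, where the infimum is over all adaptive algorithms.

**Definition 3.1.** The *learning curve* of $\Sigma$ is
$$\psi(t)=\min_{D\in\{0,1,2,\dots\}}\Big(\lambda_{D+1}+\frac Dt\Big),\qquad\psi(0)=\lambda_1 .$$
Its optimized matrix version is
$$\Psi(N,n_T)=\min_p\;w^\top\psi\big(NA(p)+n_Tww^\top\big)\,w .$$

Thus $\psi(t)$ is the usual bias–variance trade-off for one task with $t$ samples. It is within constant factors of $\bar\psi(t)=\sum_i d_i/(t+t_i)$, which makes the choice of $p$ a convex problem.

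> **Algorithm 1: Sampling with known heads**
>
> 1. Choose $p$ to minimize $w^\top\bar\psi(A)w$, where $A=NA(p)+n_Tww^\top$.
> 2. Draw $N$ source samples, with tasks chosen independently from $p$. Index these and the target samples by $s$, and let $m_s$ be the task of sample $s$.
> 3. Put $u_i=(A+t_iI)^{-1}w$. For $j\in J_i$, return $\hat f_j=\sum_s\langle w_{m_s},u_i\rangle\,y_sg_{sj}$.

**Theorem 3.2.** For every $\Sigma$, $W$, $w$, $N$ and $n_T$,
$$\frac1{128}\,\Psi(N,n_T)\;\le\;\mathcal R(N,n_T)\;\le\;16\,\Psi(N,n_T).$$
Algorithm 1 attains the upper bound.

For $\Sigma=I$ we have $\psi(t)=\min(1,d/t)$, and as $N\to\infty$ Elfving's theorem leads to the $\ell_1$ rule. A decaying spectrum gives a different answer.

By the *power-law setting* we mean $d=\infty$ and $\lambda_j=j^{-\alpha}$ with $\alpha>0$. The value of $\Psi$ is the same for any finite $d\ge N+n_T$. Define
$$\gamma=\frac{\alpha}{1+\alpha},\qquad \mathcal E(p)=w^\top A(p)^{-\gamma}w,\qquad\mathcal E^*=\min_p\mathcal E(p),$$
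with $\mathcal E(p)=\infty$ if $w$ is outside the range of $A(p)$. An algorithm has *limiting mixture* $p$ if its expected source counts, divided by $N$, converge to $p$ uniformly in $B$. This permits any forced exploration of size $o(N)$.

**Corollary 3.3.** In the power-law setting, fix the heads and let $N\to\infty$ with $n_T=o(N)$. Then
$$\Big(\frac1{64}-o(1)\Big)\,\mathcal E^*N^{-\gamma}\le\mathcal R(N,n_T)\le32\,\mathcal E^*N^{-\gamma}.$$
Among algorithms with limiting mixture $p$, the same bounds hold with $\mathcal E(p)$ in place of $\mathcal E^*$. If $\mathcal E(p)=\infty$, this means that $N^\gamma$ times the risk diverges. The lower bounds remain true when $B$ is restricted by $B^\top\Sigma B\succeq\frac34\lambda_KI$.

The source sample complexity is therefore $(\mathcal E^*/\varepsilon^2)^{1/\gamma}$, up to a factor depending only on $\gamma$. We call $(\mathcal E(p)/\mathcal E^*)^{1/\gamma}$ the *price* of $p$. It is the factor by which sampling from $p$ inflates the sample complexity, even with the best estimator. Uniform sampling has price at most $M$, since $M A(\mathrm{unif})\succeq A(p)$ and $t^\gamma$ is operator monotone.

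**Proposition 3.4 (Orthonormal sources).** Let $W=I_M$ and $q=2/(1+\gamma)$. Then $\mathcal E^*=\|\nu^*\|_q^2$, attained at $p_m\propto|\nu^*(m)|^q$. For $0<s\le2$, the largest price over $\nu^*$ of the rule $p_m\propto|\nu^*(m)|^s$ is $\Theta_\gamma(M^{|s/q-1|})$.

The rule of Chen et al. ($s=2$) thus loses $M^\gamma$, and the Lasso rule ($s=1$) loses $M^{(1-\gamma)/2}$. For $\gamma<1/3$, the original rule has the better worst case.

**Example: An indispensable task of zero relevance.** Let $K=M=3$ and $a,\delta\in(0,1)$. Take the unit heads
$$w=(1,0,0),\qquad w_{1,2}=\big(a,\pm\sqrt{1-a^2},0\big),\qquad w_3=\big(\sqrt{1-\delta^2},0,\delta\big).$$
The only solution of $W\nu=w$ is $(\frac1{2a},\frac1{2a},0)$. Task 3 therefore has relevance zero, whichever norm is minimized.

**Proposition 3.5.** For every $a$ and all sufficiently small $\delta$, each mixture with $p_3=0$ has a price at least $1/(4a^2)$ times that of uniform sampling.

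As $a\to0$ this loss is unbounded, and on each such instance it persists as $\varepsilon\to0$. The guarantee that relevance sampling is no worse than uniform sampling therefore does not extend to power-law spectra.

### 3.1 Proof sketch of Theorem 3.2

The upper bound is a bias–variance calculation at each resolution.

For the lower bound, give row $j$ of $B$ a prior covariance $S_j$. Orthonormality becomes the constraint $\sum_jS_j\preceq I$. Against a fixed design $A$, we place each eigenvector of $A$ at the resolution where it is hardest to learn. This gives Bayes risk of order $w^\top\psi(A)w$. The Bayes risk is concave in $(S_j)$ and convex in $A$, so one prior works against all designs.

A Gaussian draw from this prior can be far from orthonormal. We therefore use the optimality conditions of the best design to replace each $S_j$ by one vector with a random sign. The Gram matrix of these rows does not depend on the signs, so they can be completed to an exactly orthonormal $B$. The same optimality conditions bound the information that any adaptive algorithm gains about the signs.

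## 4 Main Algorithm and Theory with Unknown Heads

The optimal mixture depends on more than $\nu^*$. The learner needs the correlations between sources at resolutions that it cannot yet fit. Algorithm 2 estimates these correlations from a pilot, and then chooses one relevance vector per resolution. Its accuracy is governed by the *detection curve*
$$\tau(t)=\min_{\ell\in\{0,1,\dots,\infty\}}\Big(2^{-\ell}+\frac1t\sum_{i<\ell}\sqrt{d_i}\Big).$$

> **Algorithm 2: Multi-resolution relevance sampling**
>
> **Input:** $\Sigma$, $K$, pilot size $n_0$, budget $N$, and the target sample.
>
> 1. Draw two batches of $n_0$ samples from each source. Let column $m$ of $\hat\Theta'$ and of $\hat\Theta''$ be the two batch averages of $yg$ for task $m$. Let $\bar f$ be the average of $yg$ over the target sample.
> 2. Let $D$ attain $\psi(n_0)$, and obtain $\tilde\Theta$ from $\hat\Theta'$ by zeroing the rows after $D$. Let $\tilde G_K$ be a best rank-$K$ approximation of $\tilde G=\tilde\Theta^\top\tilde\Theta$, and let $\tilde\lambda$ be its $K$-th eigenvalue. If $\tilde\lambda=0$, return $0$. Otherwise set $\hat\nu=\tilde G_K^\dagger\tilde\Theta^\top\bar f$.
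> 3. Let $\ell$ attain $\tau(n_0)$. For $i<\ell$, obtain $H_i$ by symmetrizing $\hat\Theta_i'^\top\hat\Theta_i''$ and setting its negative eigenvalues to zero.
> 4. Over $v_i\in\mathbb R^M$ with $\|v_i\|^2\le3M/\tilde\lambda$, minimize
> $$Q(v)=\sum_{i<\ell}(\hat\nu-v_i)^\top H_i(\hat\nu-v_i)+\frac1N\Big(\sum_mc_m(v)\Big)^2,\qquad c_m(v)=\Big(\sum_{i<\ell}d_iv_{im}^2\Big)^{1/2}.$$
> 5. If $v=0$, return $0$. Otherwise draw $N$ new samples, with tasks chosen independently from $p_m\propto c_m(v)$. For $j\in J_i$ with $i<\ell$, set $\hat f_j=\frac1N\sum_s(v_{im_s}/p_{m_s})\,y_sg_{sj}$. Set the other coordinates to zero, and return the projection of $\hat f$ onto the unit ball.

### 4.1 Theoretical results

Let $\underline\sigma=\sigma_K(\Theta)$. For $\Sigma=I$ this is the diversity parameter $\sigma_{\min}(W)$ of Chen et al. The algorithm does not need to know it.

**Theorem 4.1.** Let $n_T\ge K$. For every spectrum, Algorithm 2 uses at most $N+2Mn_0$ source samples and satisfies
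$$\mathbb E\,\mathrm{ER}\le96\,\Psi(N,0)+\frac{84K}{n_T}+C\,\frac{M^2\sqrt K}{\underline\sigma^2}\,\tau(n_0)+C\,\frac{M^2}{\underline\sigma^4}\Big(\psi(n_0)^2+\frac1{n_0}\Big).$$
In the power-law setting, fix the heads and suppose that $\underline\sigma$ is bounded below and $n_0/N^{(1+\gamma)/2}\to\infty$. Then
$$\mathbb E\,\mathrm{ER}\le(192\,\mathcal E^*+o(1))\,N^{-\gamma}+84K/n_T .$$

A *two-stage algorithm* sees the target sample and $n_0$ samples from each source. It then fixes a possibly random allocation of $N$ further samples, and finally applies any estimator.

**Theorem 4.2.** In the power-law setting, fix $M\ge2$. There are a number $\sigma_0>0$ and a finite family of heads $(W,w)$ with the following properties.

- All members have $K=M$, head norms in $[1/2,1]$, $\mathcal E^*\le7$, and the same $\nu^*$.
- If $n_T\le n_0=o(N^{(1+\gamma)/2})$, then every two-stage algorithm satisfies
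$$\liminf_{N\to\infty}\;N^\gamma\sup\mathbb E\,\mathrm{ER}\ge M^\gamma/128 .$$
The supremum is over the family and over orthonormal $B$ with $\underline\sigma\ge\sigma_0$.

**Discussion.** The hard instances of Corollary 3.3 have $\underline\sigma^2\ge\frac34\lambda_K\sigma_K(W)^2$, so Theorem 4.1 matches that lower bound on the same class. The pilot can be a vanishing fraction of the budget. The target needs only $O(K/\varepsilon^2)$ samples, as in Chen et al. (2022), although the input dimension is infinite.

Theorem 4.2 shows that the pilot exponent is exact. Below it, a two-stage algorithm pays a price of order $M$, which is the most that uniform sampling ever pays. In terms of accuracy, the critical pilot size is $\varepsilon^{-1-1/\gamma}$. For comparison, the isotropic analyses use an exploration floor of order $\varepsilon^{-1}$ (Chen et al., 2022) or a pilot independent of $\varepsilon$ (Wang et al., 2023).

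### 4.2 Proof sketch

**Step 1.** The pilot affects $\hat\nu$ only through inner products. Its contribution to $\|\Theta\hat\nu-f\|^2$ is therefore of order $\psi(n_0)^2+1/n_0$.

**Step 2.** The matrix $H_i$ approximates $\Theta_i^\top\Theta_i$ up to a constant factor and an additive error of order $\sqrt{d_i}/n_0$. Hence $Q(v)$ tracks the true risk. We compare its minimizer with the weights of Algorithm 1.

For Theorem 4.2, we add random signals of equal energy to the sources. One of these signals lies at a much finer resolution than the others, and so needs most of the budget. A small pilot cannot tell which one it is.

## 5 Conclusion and future work

The minimax risk of active multi-task linear representation learning is the single-task learning curve evaluated at the best information matrix. Sampling by $\ell_1$ relevance is the special case of a curve that decays as $1/t$. For slower power laws, one relevance vector can be arbitrarily misleading, while one vector per resolution suffices.

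Our constants are not sharp, and our algorithms assume Gaussian inputs with known covariance. We have not optimized the dependence of the remainder in Theorem 4.1 on $M$ and $\underline\sigma$. The cost of exploration with more than two stages also remains open.

## A Appendix structure

Appendix B collects elementary claims. Appendix C proves the results of Section 3. Appendices D and E prove Theorems 4.1 and 4.2.

## B Commonly used claims

**Claim B.1.** A sample from task $m$ satisfies $\mathbb E[yg]=f_m$, $\mathrm{Cov}(yg)\preceq3I$, $\mathbb E(yg_j)^2\le4$ and $\mathbb E(yg_j)^4\le C$.

*Proof.* The pair $(y,g)$ is jointly Gaussian with $\|f_m\|\le1$, and $\mathbb E[y^2gg^\top]=(1+\|f_m\|^2)I+2f_mf_m^\top$. ∎

**Claim B.2.** We have $\psi/2\le\bar\psi\le4\psi$. If $A\succeq A'/2\succeq0$, then $\bar\psi(A)\preceq2\bar\psi(A')$.

*Proof.* The $i$-th term of $\bar\psi(t)$ lies between $\frac12$ and $1$ times $\min(2^{-i},d_i/t)$.

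Fix $D$. The resolutions contained in $\{1,\dots,D\}$ contribute at most $D/t$. Every other resolution has $2^{-i}<2\lambda_{D+1}$, so together they contribute at most $4\lambda_{D+1}$. This gives the upper bound.

For the lower bound, take the first resolution with $2^{-i}<d_i/t$, and let $D$ count the coordinates before it. If there is none, then $d<\infty$ and we take $D=d$. The minima sum to at least $D/t+\lambda_{D+1}$.

The last statement holds term by term, because $A+t_iI\succeq(A'+t_iI)/2$. ∎

**Claim B.3.** If $A\succeq0$ and $u_i=(A+t_iI)^{-1}w$, then
$$\sum_i\big(2^{-i}\|w-Au_i\|^2+d_i\,u_i^\top Au_i\big)=w^\top\bar\psi(A)w .$$

*Proof.* Since $w-Au_i=t_iu_i$, the $i$-th term equals $d_i\,u_i^\top(t_iI+A)u_i$. ∎

**Claim B.4.** Let $p$ have full support and let $v=W\nu$. Then
$$v^\top A(p)^{-1}v\le\sum_m\frac{\nu_m^2}{p_m},\qquad v^\top A(p)^{-\gamma}v\le\|v\|^{2(1-\gamma)}\Big(\sum_m\frac{\nu_m^2}{p_m}\Big)^\gamma .$$

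*Proof.* Cauchy–Schwarz gives $\langle v,u\rangle^2\le(\sum_m\nu_m^2/p_m)\,u^\top A(p)u$. Take $u=A(p)^{-1}v$. The second bound follows from Hölder's inequality in an eigenbasis of $A(p)$. ∎

## C Analysis for known heads

### C.1 The upper bound

Let $F=\Sigma^{1/2}B$, so that $\|F_i\|_{\mathrm{op}}^2\le2^{-i}$. On resolution $i$, the estimate of Algorithm 1 has mean $F_iAu_i$ and the truth is $F_iw$. The squared bias is thus at most $2^{-i}\|w-Au_i\|^2$.

The summands defining $\hat f_j$ are independent. Bounding each variance by the second moment in Claim B.1 gives $\mathrm{Var}(\hat f_j)\le4u_i^\top Au_i$. By Claims B.3 and B.2, every choice of $p$ satisfies
$$\mathbb E\,\mathrm{ER}\le4\,w^\top\bar\psi(A)w\le16\,w^\top\psi(A)w.\tag{1}$$
Algorithm 1 minimizes the middle term, which proves the upper bound of Theorem 3.2.

### C.2 The lower bound

Let $J$ be a finite set of coordinates, with eigenvalues $\lambda'_1\ge\dots\ge\lambda'_{|J|}$. Define
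$$\chi_J(t)=\max_{1\le D\le|J|}\min(\lambda'_D,D/t).$$
Let $R$ be a set of $K$ coordinates disjoint from $J$. Let $\mathcal B_R$ consist of the orthonormal $B$ whose submatrix $B_R$ of rows in $R$ satisfies $B_R^\top B_R\succeq\frac34I$.

**Lemma C.1.** Let $\mathcal A$ be a compact convex set of positive semidefinite matrices. Suppose that for each $B\in\mathcal B_R$, an algorithm's expected information matrix $\mathbb E\sum_sw_{m_s}w_{m_s}^\top$, including the target samples, is $\preceq$ some member of $\mathcal A$. Then
$$\sup_{B\in\mathcal B_R}\mathbb E\,\mathrm{ER}\ge\frac1{32}\inf_{A\in\mathcal A}w^\top\chi_J(A)w .$$

*Proof.* Let $\mathcal S$ be the convex set of tuples $(S_j)_{j\in J}$ of positive definite $K\times K$ matrices with $\sum_jS_j\preceq I$. Put $T_j=\lambda_jS_j$ and
$$V(S,A)=\sum_{j\in J}w^\top(T_j^{-1}+A)^{-1}w .$$

**Step 1: A prior for each design.** Let $D(t)$ attain $\chi_J(t)$, and fix $\eta\in(0,1)$. Set
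$$s_j(t)=\frac{\eta}{|J|}+\frac{1-\eta}{D(t)}\,\mathbf 1\{j\text{ is among the first }D(t)\text{ elements of }J\}.$$
The matrices $S_j=s_j(A)$ are positive definite, commute with $A$, and sum to $I$. With $D=D(t)$,
$$\sum_j\frac1{(\lambda_js_j(t))^{-1}+t}\ge\frac{(1-\eta)D}{D/\lambda'_D+t}\ge\frac{1-\eta}2\,\chi_J(t).$$
Letting $\eta\to0$ gives $\sup_SV(S,A)\ge\frac12w^\top\chi_J(A)w$.

**Step 2: One prior for all designs.** The function $V$ is continuous and is convex in $A$. It is concave in $S$ because
$$w^\top(T^{-1}+A)^{-1}w=\min_u\big\{(w-Au)^\top T(w-Au)+u^\top Au\big\},$$
where the minimum is attained at $u=(T^{-1}+A)^{-1}w$. Sion's theorem states that minimum and supremum commute for a continuous convex–concave function on convex sets, when the set over which we minimize is compact. Hence
$$\sup_{S\in\mathcal S}\min_{A\in\mathcal A}V(S,A)\ge\tfrac12\inf_{A\in\mathcal A}w^\top\chi_J(A)w .$$
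Fix any $S\in\mathcal S$. Let $A^*$ minimize $V(S,\cdot)$ over $\mathcal A$, and call the minimum $V$. It remains to prove a lower bound of $V/16$.

**Step 3: A hypercube of orthonormal representations.** Put $u_j=(T_j^{-1}+A^*)^{-1}w$ and
$$r_j=\langle u_j,w\rangle=u_j^\top T_j^{-1}u_j+u_j^\top A^*u_j>0 .$$
Then $\sum_jr_j=V$. The derivative of $V(S,\cdot)$ at $A^*$ in the direction $A-A^*$ is $-\sum_ju_j^\top(A-A^*)u_j$. It is nonnegative for $A\in\mathcal A$, so
$$\sum_ju_j^\top Au_j\le\sum_ju_j^\top A^*u_j\le V\qquad\text{for all }A\in\mathcal A.\tag{2}$$

Since $u_j^\top T_j^{-1}u_j\le r_j$, Cauchy–Schwarz gives $u_ju_j^\top\preceq r_jT_j$. Thus the vectors $b_j=u_j/(2\sqrt{\lambda_jr_j})$ satisfy $\sum_jb_jb_j^\top\preceq I/4$.

For $\xi\in\{\pm1\}^J$, define $B_\xi$ as follows. Row $j\in J$ is $\xi_jb_j^\top$. The rows in $R$ form the matrix $(I-\sum_jb_jb_j^\top)^{1/2}$. All other rows are zero. Then $B_\xi\in\mathcal B_R$ for every $\xi$.

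**Step 4: Adaptive sampling cannot learn the signs.** Under $B_\xi$, coordinate $j\in J$ of $f_m$ equals $\xi_j\langle u_j,w_m\rangle/(2\sqrt{r_j})$. For the target this is $\xi_j\sqrt{r_j}/2$.

Let $P_\xi$ be the law of the transcript, let $\bar A_\xi$ be the expected information matrix, and let $\xi^j$ be $\xi$ with sign $j$ flipped. Under this flip, one sample from task $m$ has Kullback–Leibler divergence $\langle u_j,w_m\rangle^2/(2r_j)$. The chain rule gives
$$\mathrm{KL}(P_\xi\|P_{\xi^j})=u_j^\top\bar A_\xi u_j/(2r_j).$$
By Pinsker's inequality, Cauchy–Schwarz and (2), every $\xi$ satisfies
$$\sum_jr_j\,\mathrm{TV}(P_\xi,P_{\xi^j})\le\frac12\sum_j\sqrt{r_j\,u_j^\top\bar A_\xi u_j}\le\frac V2 .$$

A wrong sign in coordinate $j$ costs at least $r_j/4$. For uniform $\xi$, its probability is at least $\frac12(1-\mathbb E_\xi\mathrm{TV}(P_\xi,P_{\xi^j}))$. The average risk is therefore at least $\frac18(V-V/2)=V/16$. ∎

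**Proof of the lower bound in Theorem 3.2.** Let $\chi(t)=\max_{D\ge1}\min(\lambda_D,D/t)$. Take the largest $D\ge1$ with $D/t\le\lambda_D$, or $D=0$ if there is none. Both $D/t$ and $\lambda_{D+1}$ are at most $\chi(t)$, so $\psi\le2\chi$.

If $d<\infty$, take $J=\{1,\dots,d-K\}$. Since $d-K\ge d/2$, we have $\chi_J\ge\chi/2$. If $d=\infty$, take $J=\{1,\dots,N+n_T+1\}$, so that $\chi_J=\chi$ on $[0,N+n_T]$.

Apply Lemma C.1 with $\mathcal A=\{NA(p)+n_Tww^\top\}_p$. All eigenvalues of these matrices lie in $[0,N+n_T]$, where $\chi_J\ge\psi/4$. ∎

### C.3 Power-law spectra

**Proof of Corollary 3.3.** Taking $D=\lfloor t^{1-\gamma}\rfloor$ shows that $\psi(t)\le2t^{-\gamma}$. The upper bounds follow from (1), with the target sample discarded.

For the lower bounds, take $R=\{1,\dots,K\}$ and let $J$ be a sufficiently long interval starting at $K+1$. Every $B\in\mathcal B_R$ has $B^\top\Sigma B\succeq\frac34\lambda_KI$.

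Put $t_*=(2K+2)^{1+\alpha}$, $s=t+t_*$ and $D=\lfloor s^{1-\gamma}\rfloor-K$. Then $D\ge s^{1-\gamma}/2$ and $\lambda_{K+D}\ge s^{-\gamma}$. So $\chi_J(t)\ge\frac12(t+t_*)^{-\gamma}$ on the bounded range of $t$ that we need.

Lemma C.1 with $\mathcal A=\{NA(p)+n_TI\}_p$ now gives
$$N^\gamma\mathcal R(N,n_T)\ge\frac1{64}\min_pw^\top\big(A(p)+\epsilon I\big)^{-\gamma}w,\qquad\epsilon=\frac{n_T+t_*}N\to0 .$$
As $\epsilon\downarrow0$, these continuous functions of $p$ increase to $\mathcal E(p)$. By compactness of the simplex, their minima increase to $\mathcal E^*$.

For a limiting mixture $p$, use instead the singleton $\mathcal A=\{N(A(p)+\epsilon'I)\}$, with a suitable $\epsilon'=o(1)$. ∎

**Proof of Proposition 3.4.** Let $\pi_m=|\nu^*(m)|^q/\|\nu^*\|_q^q$. Summing over the support of $\pi$,
$$\mathcal E(p)=\sum_m\nu^*(m)^2p_m^{-\gamma}=\|\nu^*\|_q^2\sum_m\pi_m(p_m/\pi_m)^{-\gamma}.$$
By Jensen's inequality the last sum is at least $1$, with equality at $p=\pi$.

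For $p\propto\pi^\kappa$ with $\kappa=s/q$, that sum equals
$$\Big(\sum_m\pi_m^\kappa\Big)^\gamma\sum_m\pi_m^{1+\gamma(1-\kappa)}.$$
Both exponents of $\pi_m$ lie in $(0,2]$. For every $b\in(0,2]$ we have $\sum_m\pi_m^b\le M^{(1-b)_+}$. The vector $\pi=(\frac12,\frac1{2(M-1)},\dots,\frac1{2(M-1)})$ attains all these bounds within a factor $4$. The largest ratio $\mathcal E(p)/\mathcal E^*$ is therefore of order $M^{\gamma|1-\kappa|}$. ∎

**Proof of Proposition 3.5.** If $p_3=0$, Jensen's inequality gives $\mathcal E(p)\ge(w^\top A(p)w)^{-\gamma}=a^{-2\gamma}$.

For the uniform mixture, write $w=w_3+(w-w_3)$. Here $w-w_3=W(\frac1{2a},\frac1{2a},-1)^\top$ and $\|w-w_3\|\le\sqrt2\,\delta$. The triangle inequality and Claim B.4 give
$$\sqrt{\mathcal E(\mathrm{unif})}\le3^{\gamma/2}+(\sqrt2\,\delta)^{1-\gamma}\Big(3+\frac3{2a^2}\Big)^{\gamma/2}.$$
Since $\gamma<1$, the right side is at most $4^{\gamma/2}$ for small $\delta$. ∎

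## D Analysis for Theorem 4.1

Write $G=\Theta^\top\Theta$, $G_i=\Theta_i^\top\Theta_i$, $E'=\hat\Theta'-\Theta$ and $E''=\hat\Theta''-\Theta$. The columns of $E'$ and $E''$ are independent and centered, with covariance $\preceq3I/n_0$. Since $\Sigma^{1/2}B$ is injective, $\nu^*=\Theta^\dagger f$, and so $\|\nu^*\|\le1/\underline\sigma$.

**Step 1: The relevance estimate.** Let $\Pi$ project onto the first $D$ coordinates, and put
$$\zeta=M\lambda_{D+1}+2\|\Theta^\top\Pi E'\|_F+\|\Pi E'\|_F^2 .$$
Expanding $\tilde\Theta=\Pi\Theta+\Pi E'$ shows that $\|\tilde G-G\|_{\mathrm{op}}\le\zeta$ and $\|\tilde\Theta^\top\Theta-G\|_{\mathrm{op}}\le\zeta$.

By Claim B.1, $\mathbb E\|\Theta^\top\Pi E'\|_F^2\le3M^2/n_0$, and each entry of $E'$ has fourth moment at most $C/n_0^2$. The latter gives $\mathbb E\|\Pi E'\|_F^4\le C(MD/n_0)^2$. Hence
$$\mathbb E\zeta^2\le CM^2\big(\psi(n_0)^2+1/n_0\big).\tag{3}$$
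Let $\mathcal G$ be the event $\zeta\le\underline\sigma^2/2$, and let $\Delta=\|\Theta(\hat\nu-\nu^*)\|^2$.

**Lemma D.1.** On $\mathcal G$ we have $\underline\sigma^2/2\le\tilde\lambda\le3\underline\sigma^2/2$. Moreover, with $\mathbb E_T$ denoting expectation over the target sample,
$$\mathbb E_T\Delta\le\frac{6K}{n_T}+\frac{36\zeta^2}{\underline\sigma^4},\qquad\mathbb E_T\|\hat\nu\|^2\le\frac8{\underline\sigma^2}.$$

*Proof.* Let $\tilde P$ project onto the range of $\tilde G_K$. Weyl's inequality gives the bounds on $\tilde\lambda$, and also $\|\tilde G(I-\tilde P)\|_{\mathrm{op}}\le\zeta$. Since $\|\Theta v\|\le\|Gv\|/\underline\sigma$ for all $v$, we get $\|\Theta(I-\tilde P)\|_{\mathrm{op}}\le2\zeta/\underline\sigma$.

Next, $\tilde PG\tilde P\preceq\tilde G_K+\zeta\tilde P\preceq2\tilde G_K$, so $\tilde G_K^\dagger G\tilde G_K^\dagger\preceq2\tilde G_K^\dagger$. It follows that
$$\|\Theta\tilde G_K^\dagger\|_{\mathrm{op}}\le2/\underline\sigma,\qquad\|\Theta\tilde G_K^\dagger\tilde\Theta^\top\|_F^2\le2K .$$

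The bias of $\hat\nu$ is
$$\mathbb E_T\hat\nu-\nu^*=-(I-\tilde P)\nu^*+\tilde G_K^\dagger(\tilde\Theta^\top\Theta-\tilde G)\nu^*.$$
Its image under $\Theta$ has norm at most $6\zeta/\underline\sigma^2$. Since $\mathrm{Cov}(\bar f)\preceq3I/n_T$, the total variance of $\Theta\hat\nu$ is at most $6K/n_T$.

Finally, $\tilde G_K^\dagger\tilde\Theta^\top$ has rank $K$ and squared operator norm $1/\tilde\lambda$. Thus $\mathbb E_T\|\hat\nu\|^2\le(1+3K/n_T)/\tilde\lambda\le8/\underline\sigma^2$. ∎

**Step 2: The correlations at each resolution.**

**Lemma D.2.** There are $\eta_i\ge0$, depending only on the source pilot, such that
$$G_i\preceq2H_i+2\eta_iI,\qquad H_i\preceq\tfrac32G_i+2\eta_iI,\qquad\mathbb E\eta_i\le9M\sqrt{Kd_i}/n_0 .$$

*Proof.* Let $P_i$ project onto the column space of $\Theta_i$, and put
$$\eta_i=\|P_iE_i'\|_F^2+\|P_iE_i''\|_F^2+\|E_i'^\top E_i''\|_F .$$
Each of the first two terms has mean at most $3M\min(K,d_i)/n_0$. By independence, the third has second moment at most $9M^2d_i/n_0^2$. This bounds $\mathbb E\eta_i$.

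Let $\hat G_i$ be the symmetrization of $\hat\Theta_i'^\top\hat\Theta_i''$. Applying $ab\le a^2/4+b^2$ to the two cross terms gives
$$|v^\top(\hat G_i-G_i)v|\le\tfrac12v^\top G_iv+\eta_i\|v\|^2\qquad\text{for all }v.$$
In particular $\hat G_i\succeq-\eta_iI$, so $\hat G_i\preceq H_i\preceq\hat G_i+\eta_iI$. Both matrix inequalities follow. ∎

**Step 3: Comparison with known heads.** Work on $\mathcal G$. Put
$$\eta=\sum_{i<\ell}\eta_i,\qquad L=2\|\hat\nu\|^2+12M/\underline\sigma^2 .$$
Every feasible $v$ has $\|\hat\nu-v_i\|^2\le L$, and Lemma D.1 gives $\mathbb E_TL\le28M/\underline\sigma^2$.

Condition on the pilot and the target sample, and let $v$ be the minimizer of $Q$. Before the final projection, resolution $i<\ell$ of $\hat f$ has mean $\Theta_iv_i$. By Claim B.1 and the choice of $p$, the total variance is at most $\frac4N(\sum_mc_m(v))^2$. The omitted coordinates of $f$ have squared norm at most $2^{-\ell}$, and the projection cannot increase the error. By Lemma D.2, the conditional risk is at most
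$$2\sum_{i<\ell}\|\Theta_i(v_i-\hat\nu)\|^2+2\Delta+\frac4N\Big(\sum_mc_m(v)\Big)^2+2^{-\ell}\;\le\;4Q(v)+4L\eta+2\Delta+2^{-\ell}.\tag{4}$$

We now build a competitor $v^\circ$. Let $p^\circ$ be the average of the uniform mixture and a mixture attaining $\Psi(N,0)$. Put
$$A=NA(p^\circ),\qquad u_i=(A+t_iI)^{-1}w,\qquad v^\circ_{im}=Np_m^\circ\langle w_m,u_i\rangle .$$
Then $Wv_i^\circ=Au_i$ and $\sum_m(v^\circ_{im})^2/p_m^\circ=Nu_i^\top Au_i$. By Claim B.4,
$$\|v_i^\circ\|^2\le Nu_i^\top Au_i\le w^\top A(p^\circ)^{-1}w\le2M\|\nu^*\|^2\le3M/\tilde\lambda,$$
so $v^\circ$ is feasible.

By Cauchy–Schwarz, its penalty term in $Q$ is at most $\sum_id_iu_i^\top Au_i$. Also $\|\Theta_i(\nu^*-v_i^\circ)\|^2\le2^{-i}\|w-Au_i\|^2$. Lemma D.2 and Claims B.3 and B.2 therefore give
$$Q(v)\le Q(v^\circ)\le3\Delta+3w^\top\bar\psi(A)w+2L\eta\le3\Delta+24\Psi(N,0)+2L\eta .$$
So (4) is at most $96\Psi(N,0)+14\Delta+12L\eta+2^{-\ell}$.

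**Step 4: Taking expectations.** Off $\mathcal G$ the loss is at most $4$, and $\Pr(\mathcal G^c)\le4\,\mathbb E\zeta^2/\underline\sigma^4$. On $\mathcal G$, average first over the target sample and then over the pilot. Lemmas D.1 and D.2, inequality (3), and $\underline\sigma^2\le M$ give the first bound of the theorem.

In the power-law setting $d_i\le2^{(i+1)/\alpha}$. Choosing $2^{-\ell}\asymp t^{-2\alpha/(2\alpha+1)}$ gives $\tau(t)=O_\alpha(t^{-2\gamma/(1+\gamma)})$. The terms $\psi(t)^2$ and $1/t$ are of no larger order. The remainder is thus $o(N^{-\gamma})$ when $n_0/N^{(1+\gamma)/2}\to\infty$. Finally, $\Psi(N,0)\le2\mathcal E^*N^{-\gamma}$. ∎

## E Analysis for Theorem 4.2

**Step 1: The heads.** Fix a small $\delta\le M^{-1/2}$, and index the family by $k\in\{1,\dots,M-1\}$. Put $s_k=1$, and $s_m=\delta$ for the other $m<M$. Define
$$w_M=\tfrac12e_M,\qquad w_m=\tfrac12(e_M+s_me_m)\quad(m<M),\qquad w=\tfrac12\sum_{m<M}s_me_m .$$
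All norms lie in $[1/2,1]$, the matrix $W$ is invertible, and $\nu^*=(1,\dots,1,-(M-1))$ for every $k$.

To bound $\mathcal E^*$, put mass $1/3$ on each of tasks $k$ and $M$, and spread the rest uniformly. Write $w=(w_k-w_M)+v$. By Claim B.4, the first part has squared $A(p)^{-\gamma}$-norm at most $6$. The second part has $\|v\|\le\delta\sqrt M$, and it is a combination of source heads whose coefficients do not depend on $\delta$. By Claim B.4 its $A(p)^{-\gamma}$-norm tends to zero with $\delta$. Fix $\delta$ so that $\mathcal E^*\le7$.

**Step 2: The representations.** Let $2D$ be the smallest even integer that is at least $(2N/M)^{1-\gamma}$. Put
$$\rho=\lambda_{2D}/16,\qquad D'=\lfloor\delta^{2/\alpha}D/M\rfloor .$$
Take $N$ so large that $D'\ge M$ and $M\rho\le1/2$. Define disjoint sets of coordinates
$$U_k=(D,2D],\qquad U_m=(mD',(m+1)D']\quad(m<M,\ m\ne k).$$
Let $h_m$ be supported on $U_m$, with entries $\pm\sqrt{\rho/|U_m|}$ whose signs are all independent and uniform. Thus $\|h_m\|^2=\rho$ for every $m<M$.

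On $U_m$ we have $s_m^2\lambda_j\ge\lambda_{2D}$. Hence the vector
$$s_m^{-1}\big(\tfrac\delta2e_m+2\Sigma^{-1/2}h_m\big)$$
has squared norm at most $1/2$. Pad it to unit length with a multiple of $e_{Z+m}$, where $Z>2D$, and use the result as column $m$ of $B$. Let column $M$ be $e_M$. The columns have disjoint supports, so $B$ is orthonormal.

Apart from the padding coordinates,
$$f_m=f_m^0+h_m\quad(m<M),\qquad f_M=f_M^0,\qquad f=f^0+\sum_{m<M}h_m,$$
where
$$f_M^0=\tfrac12\sqrt{\lambda_M}\,e_M,\qquad f_m^0=f_M^0+\tfrac\delta4\sqrt{\lambda_m}\,e_m,\qquad f^0=\sum_{m<M}(f_m^0-f_M^0).$$
The first $M$ rows of $\Theta$ form an invertible matrix that does not depend on $k$, $N$ or the signs. Take $\sigma_0$ to be its smallest singular value.

**Step 3: The pilot does not reveal $k$.** Choose $Z$ so that $Mn_0\lambda_Z\to0$. By Pinsker's inequality, deleting the padding changes the law of the pilot and target data by $o(1)$ in total variation. Let $P_k$ be that law without padding, averaged over the signs.

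Subtract the known part $\langle f_m^0,g\rangle$ or $\langle f^0,g\rangle$ from each label. Each residual has the form $\langle h,g\rangle+z$. Let $P_0$ be the law under which each residual is instead an independent $\mathcal N(0,1+\|h\|^2)$ variable. Because all the $h_m$ have equal energy, $P_0$ does not depend on $k$.

Consider one observation with residual $y'$ and $\|h\|^2=s>0$. Mehler's formula expresses its likelihood ratio as
$$\Lambda_h=\sum_{r\ge0}\Big(\frac s{1+s}\Big)^{r/2}\mathrm{He}_r\Big(\frac{\langle h,g\rangle}{\sqrt s}\Big)\,\mathrm{He}_r\Big(\frac{y'}{\sqrt{1+s}}\Big),$$
where $\mathrm{He}_r$ are the orthonormal Hermite polynomials. For $\|h'\|^2=s$, it follows that
$$\mathbb E_0[\Lambda_h\Lambda_{h'}]=\Big(1-\frac{\langle h,h'\rangle}{1+s}\Big)^{-1}.$$

Let $(h_m')$ be an independent copy of $(h_m)$. Using $(1-x)^{-1}\le e^{2|x|}$ for $|x|\le1/2$, together with $n_T\le n_0$, we obtain
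$$1+\chi^2(P_k\|P_0)\le\prod_{m<M}\mathbb E\exp\big(4n_0|\langle h_m,h_m'\rangle|\big).$$

Here $\langle h_m,h'_m\rangle=\rho X_m/\sqrt{|U_m|}$, where $X_m$ is a normalized sum of independent signs and $\mathbb Ee^{|X_m|}\le2\sqrt e$. Put $\theta_m=4n_0\rho/\sqrt{|U_m|}$. Since $\rho\asymp N^{-\gamma}$ and $|U_m|\asymp N^{1-\gamma}$,
$$\theta_m=O\big(n_0N^{-(1+\gamma)/2}\big)\to0 .$$
By Jensen's inequality, the $m$-th factor is eventually at most $(2\sqrt e)^{\theta_m}$, which tends to $1$. Thus $\mathrm{TV}(P_k,P_0)\to0$ for every $k$.

**Step 4: The hard task is undersampled.** Under $P_0$, some task $k<M$ is allocated at most $N/(M-1)$ second-stage samples in expectation. Use the heads indexed by this $k$, with padding and with random signs. By Step 3, its expected allocation is at most $N/(M-1)+o(N)$.

Only samples from task $k$ and from the target depend on $h_k$. Including the pilot, their expected number $\bar n$ is at most $3N/M$ for large $N$.

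Flipping one sign of $h_k$ contributes divergence $2\rho/D$ per such sample, and
$$\rho/D=(2D)^{-1-\alpha}/8\le M/(16N).$$
By the chain rule and the inequalities of Pinsker and Jensen, the average total variation between the two transcript laws is at most $\sqrt{\bar n\rho/D}\le1/2$. Each of the $D$ signs is therefore estimated wrongly with probability at least $1/4$, and each error costs at least $\rho/D$. The average risk is at least
$$\frac\rho4=\frac{1-o(1)}{64}\Big(\frac M{2N}\Big)^\gamma\ge\frac{1-o(1)}{128}\Big(\frac MN\Big)^\gamma .\qquad∎$$
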